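\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\bf Discrete Sequential Barycenter Mixtures: A Short Proof of Full Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonparametric prior that gives control over the mean should still give positive probability to every neighborhood of every density. The main theorem of Jara and Sing-Long asserts this property, in the Hellinger distance, for Gaussian, Gamma and Beta mixtures built from discrete sequential barycenter arrays (SBA). We give a short and elementary proof, under weaker hypotheses. Its central step is an induction based on one observation: cutting a finitely supported, non-degenerate measure at its mean leaves fewer atoms on each side. No mesh estimate, coupling, martingale or separate measurability argument is needed. The same induction yields the weak and Wasserstein support theorems for the mixing distribution. We also include a brief proof of the approximation theorems for discrete SBA.\\

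\noindent\emph{Keywords:} Bayesian nonparametrics; Hellinger support; Mixture models; Sequential barycenter arrays.
\end{abstract}

\section{Introduction}

A common way to put a prior on densities is to randomize the measure $G$ in
\begin{equation}\label{eq:mixture}
f(y\mid G)=\int k(y\mid\theta,\phi)\,dG(\theta,\phi),
\end{equation}
where $k(\cdot\mid\theta,\phi)$ is a density with mean $\theta$ and dispersion parameter $\phi$ \citep[see, e.g.,][]{GV}. Under most priors for $G$, the law of the mean is hard to find or to prescribe \citep[see, e.g.,][and references therein]{LP}. \citet{HM} avoided this difficulty by drawing the mean first, then the conditional means on either side of it, and so on. The result is a random \emph{sequential barycenter array} (SBA). The underlying splitting at conditional means goes back to \citet{Dubins}, and related priors with given mean and variance, together with conditions for their full support, appear in \citet{BH}.

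\citet{JS}, henceforth JS, stop the array at a random finite level and use it to define $G$ in \eqref{eq:mixture}. Their Theorems 1--3 concern approximation by truncated arrays, and their Theorems 4--6 concern the support of $G$. The development ends with their main theorem, Theorem 7, which says that $f(\cdot\mid G)$ has full Hellinger support. Its proof, the only one we know of, goes through five propositions, six lemmas and an auxiliary theorem on the measurability of $G\mapsto f(\cdot\mid G)$.

We shorten the argument in three ways. First, we show by a finite induction that any measure with at most $n+1$ atoms is a limit of measures that the prior generates at the \emph{fixed} level $n$. Counting atoms in this way is how JS prove their Theorem 1. What we add is to run the count on arrays with distinct entries, which makes it sufficient for all four support theorems. Second, we view the random density as a function of finitely many real parameters rather than of $G$. This function is continuous by Scheff\'e's lemma, a familiar device for mixtures \citep[see, e.g.,][Section 7.1]{KZ}, and so measurability is automatic. We are then in the usual setting of a sieve prior \citep[see, e.g.,][]{BG}. Third, we keep the three kernel approximations used by JS but verify them together by the law of large numbers. This is Bernstein's classical method \citep[Chapter VII]{Feller}, developed for mixture priors by \citet{PV}.

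Section~\ref{s2} describes the arrays and states the induction lemma. Section~\ref{s3} states the approximation and support theorems, and Section~\ref{s4} closes with some remarks. All proofs are in the Appendix, and none of them invokes a result of JS. The main theorem is Theorem~\ref{t:main} below, and its whole proof consists of Appendices~\ref{p:atoms}, \ref{p:range} and \ref{p:main}.

\section{The SBA Construction}\label{s2}

\subsection{SBA definition}

Let $\Theta\subseteq\R$ be a non-degenerate closed interval. We write $I^\circ$ for the interior of an interval $I$ and $\mP(\Theta)$ for the Borel probability measures on $\Theta$. For $p\in[1,\infty)$, those with finite $p$-th moment form the space $\mP_p(\Theta)$, which carries the Wasserstein distance $W_p$.

\begin{definition}\label{d:sba}
Let $G\in\mP_1(\Theta)$. The barycenter of an interval $C$ with $G(C)>0$ is $b(C)=G(C)^{-1}\int_C\theta\,dG(\theta)$. The only cell of level $0$ is $\Theta$. The cells of level $n+1$ are the sets $C\cap(-\infty,b(C)]$ and $C\cap(b(C),\infty)$, where $C$ is a cell of level $n$ and sets of zero mass are discarded. The barycenters of the cells form the SBA of $G$, and its level $n$ approximation is
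\[
G^{(n)}=\sum_{C\text{ of level }n}G(C)\,\delta_{b(C)}.
\]
\end{definition}

\subsection{Regular arrays}

If nothing is discarded, the barycenters of the cells of levels $0,\ldots,n$ are $2^{n+1}-1$ distinct numbers. The priors start from such a list and rebuild a measure from it.

\begin{definition}\label{d:array}
For a non-degenerate interval $I$ and $n\ge0$, let $\mA_n(I)$ be the set of strictly increasing vectors $x$ with $2^{n+1}-1$ entries, all in $I^\circ$. We call $x$ a regular array and its middle entry $r(x)$ the root. For $n=0$, put $G_x=\delta_{r(x)}$. For $n\ge1$, write $x=(x^-,r(x),x^+)$ with $x^\pm\in\mA_{n-1}(I)$, and put
\begin{equation}\label{eq:rec}
G_x=\pi(x)\,G_{x^-}+(1-\pi(x))\,G_{x^+},
\qquad
\pi(x)=\frac{r(x^+)-r(x)}{r(x^+)-r(x^-)}.
\end{equation}
\end{definition}

In the notation of JS, $x_i=\mu_{n+1,i}$, and \eqref{eq:rec} is the inversion formula of \citet{HM} in recursive form. By induction, $G_x$ has mean $r(x)$ and
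\begin{equation}\label{eq:weights}
G_x=\sum_{l=1}^{2^n}w_l(x)\,\delta_{x_{2l-1}},
\end{equation}
where the weights $w_l$ are positive continuous functions on $\mA_n(I)$.

Not every measure with $2^n$ atoms is of this form. Indeed, $G_x$ has equally many atoms on each side of its mean, whereas the uniform distribution on $\{0,1,2,9\}$ does not. Appendices D.2 and D.3 of JS treat such measures as if they came from regular arrays, so that step needs a repair. The next lemma, whose proof is in Appendix~\ref{p:atoms}, supplies it and is the basis of all our support results.

\begin{lemma}\label{l:atoms}
Let $I$ be a non-degenerate interval, not necessarily closed, and let $Q$ be a probability measure carried by at most $n+1$ points of $I$. There is a sequence $(x^s)_{s\ge1}$ in $\mA_n(I)$ such that
\[
\int F\,dG_{x^s}\longrightarrow\int F\,dQ
\]
for every continuous map $F$ from $I$ to a normed space.
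\end{lemma}

Both integrals are finite sums, so $F$ need not be bounded.

\section{Discrete SBA priors and mixtures}\label{s3}

\subsection{Discrete SBA approximations}

We begin with a statement that contains Theorems 1--3 of JS. It is not needed for the support theorems. Parts (ii) and (iii) are known consequences of the convergence of the martingale of \citet{Dubins}. Appendix~\ref{p:approx} gives a direct proof, which uses the nested-cell idea of Lemma 2 of JS without its estimates or its assumption on the support.

\begin{theorem}\label{t:approx}
Let $G\in\mP_1(\Theta)$.
\begin{itemize}
\item[(i)] If $G$ is carried by $d$ points, then $G^{(n)}=G$ for all $n\ge d-1$.
\item[(ii)] $G^{(n)}\to G$ weakly.
\item[(iii)] If $G\in\mP_p(\Theta)$ with $p\in[1,\infty)$, then $W_p(G^{(n)},G)\to0$.
\end{itemize}
\end{theorem}

\subsection{Random discrete SBA measures}

The following are the three priors in Definitions 4--6 of JS. We write $\R_+=(0,\infty)$, since the kernels are undefined at $\phi=0$.

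\begin{definition}\label{d:prior}
Given $n\ge1$, attach a probability measure $H_i$ on $\Theta$ to each position $i=1,\ldots,2^{n+1}-1$. Draw the root of $x$, then the roots of $x^-$ and $x^+$, and so on. Given the earlier draws, $x_i$ has law $H_i$ conditioned on the interval between its nearest previously drawn neighbors, a missing neighbor being replaced by the corresponding end of $\Theta$. The DSBA random measure is $G_x$.

Given also $m\ge1$, draw $\phi_1,\ldots,\phi_m$ from a law $P_\eta$ on $\R_+$, and set
\begin{equation}\label{eq:ls}
G=\sum_{l=1}^{2^n}\sum_{j=1}^m w_l(x)\,v_{lj}\,\delta_{(x_{2l-1},\phi_j)}.
\end{equation}
In the parsimonious model, DSBASp, $m=2^n$ and $v$ is the identity matrix. In the general model, DSBASg, the rows of $v$ are Dirichlet vectors with positive parameters. Given $(n,m)$, the array $x$, the $\phi_j$ and the rows of $v$ are independent.
\end{definition}

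The sizes $n$ and $m$ are random, and the laws above may depend on them. From here on we assume:
\begin{itemize}
\item[(H)] The variable $n$ is unbounded, each $H_i$ is atomless with support $\Theta$, and $P_\eta$ has support $\R_+$.
\end{itemize}
The hypotheses of JS imply (H). They ask, in addition, that $n$ take every value, that each $H_i$ be absolutely continuous, and that some of the $H_i$ have a finite mean.

Under (H), $x\in\mA_n(\Theta)$ almost surely. Hence, given $(n,m)$, the parameter $z=(x,\phi_1,\ldots,\phi_m,v)$ lies in
\[
\mZ_{n,m}=\mA_n(\Theta)\times\R_+^m\times\mathcal V.
\]
Here $\mathcal V$ consists of the identity matrix for DSBASp, and of all non-negative $2^n\times m$ matrices with unit row sums for DSBASg. Let $\mZ$ be the topological disjoint union of the $\mZ_{n,m}$ over the pairs $(n,m)$ of positive probability. For DSBA, omit $m$, the $\phi_j$ and $v$. Appendix~\ref{p:range} establishes the following lemma, which turns each support theorem into a deterministic statement.

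\begin{lemma}\label{l:range}
If $\Psi$ is a continuous map from $\mZ$ to a topological space, then $\Psi(z)$ is Borel measurable and the support of its law is the closure of $\Psi(\mZ)$.
\end{lemma}

Lemmas~\ref{l:atoms} and \ref{l:range} give Theorems 4--6 of JS, as shown in Appendix~\ref{p:weak}.

\begin{theorem}\label{t:weak}
Assume (H).
\begin{itemize}
\item[(i)] DSBA has weak support $\mP(\Theta)$ and, for each $p\in[1,\infty)$, $W_p$-support $\mP_p(\Theta)$.
\item[(ii)] DSBASp has weak support $\mP(\Theta\times\R_+)$.
\item[(iii)] DSBASg has weak support $\mP(\Theta\times\R_+)$, provided that $\min(n,m)$ is unbounded.
\end{itemize}
\end{theorem}

The proviso holds when every pair $(n,m)$ has positive probability, which is how JS use their hypothesis on the sizes. It is also necessary. If $\min(n,m)\le K$ almost surely, then one of the two marginals of $G$ is carried by at most $2^K$ points, and this is a weakly closed condition.

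\subsection{Location-scale mixture models}

Let $\Theta=\mY$, and let $k_{\theta,\phi}=k(\cdot\mid\theta,\phi)$, for $\theta\in\Theta^\circ$ and $\phi>0$, be one of the following:
\begin{itemize}
\item the Gaussian density with mean $\theta$ and variance $\phi$, on $\mY=\R$;
\item the Gamma density with mean $\theta$ and shape $\phi$, on $\mY=[0,\infty)$;
\item the Beta density with parameters $\theta\phi$ and $(1-\theta)\phi$, on $\mY=[0,1]$.
\end{itemize}
Let $\mD(\mY)$ be the set of Lebesgue densities on $\mY$, with the Hellinger distance given by $d_H(f,g)^2=\frac12\int(\sqrt f-\sqrt g)^2$. We can now state the main theorem, which we prove in Appendix~\ref{p:main}. It places no condition on the law of $m$.

\begin{theorem}\label{t:main}
Assume (H), let $G$ be DSBASp or DSBASg, and let $k$ be the Gaussian, Gamma or Beta kernel. Then $f(\cdot\mid G)$ is a Borel random element of $\mD(\mY)$, and
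\[
\mathbb P\big\{d_H\big(f(\cdot\mid G),f_0\big)<\eps\big\}>0
\qquad\text{for all }f_0\in\mD(\mY)\text{ and }\eps>0.
\]
\end{theorem}

\section{Concluding remarks}\label{s4}

Full support of discrete SBA priors does not depend on how the partitions behave as the level grows. It is enough that repeated cuts at the mean separate finitely many atoms, after which the remaining entries of the array can be placed near those atoms.

The argument also covers a hard constraint on the mean, which JS use in their regression and item response examples but which falls outside their support theorems. Suppose that the root is fixed at $\mu\in\Theta^\circ$ and that (H) holds otherwise. The proof of Lemma~\ref{l:range} applies to the set of arrays with root $\mu$. If $Q$ has mean $\mu$, the arrays constructed for Lemma~\ref{l:atoms} can all be given root $\mu$. Finally, the measures with mean $\mu$ form a closed subset of $\mP_p(\Theta)$, in which the finitely supported ones are dense by Theorem~\ref{t:approx}(iii). This subset is therefore exactly the $W_p$-support of the constrained DSBA prior.

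\appendix
\section*{Appendix}

\section{Preliminaries}\label{prelim}

We use three standard facts. Only the first is needed for Theorem~\ref{t:main}.
\begin{itemize}
\item[(P1)] \emph{Scheff\'e's lemma.} If $g$ is a density, $g_s\ge0$, $g_s\to g$ almost everywhere and $\int g_s\to1$, then $g_s/\int g_s\to g$ in $L^1$ \citep{Scheffe}.
\item[(P2)] On a Polish space, the finitely supported probability measures are weakly dense among all probability measures. They are also dense in $(\mP_p(\Theta),W_p)$ \citep[Theorem 6.18]{Villani}.
\item[(P3)] In $\mP_p(\Theta)$, $W_p(G_s,G)\to0$ if and only if $G_s\to G$ weakly and $\int|\theta|^p\,dG_s\to\int|\theta|^p\,dG$ \citep[Theorem 6.9]{Villani}.
\end{itemize}

\section{Proofs for Section 2}

\subsection{Proof of Lemma~\ref{l:atoms}}\label{p:atoms}

We argue by induction on $n$. If $Q=\delta_t$, which is always the case for $n=0$, take any arrays in $\mA_n(I)$ whose entries all tend to $t$. Whatever the weights,
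\[
\Big\|\int F\,dG_{x^s}-F(t)\Big\|\le\max_i\|F(x_i^s)-F(t)\|\longrightarrow0.
\]

Otherwise, the mean $\mu$ of $Q$ lies strictly between its smallest and largest atoms. The intervals $I^-=I\cap(-\infty,\mu]$ and $I^+=I\cap(\mu,\infty)$ are then non-degenerate, and
\[
Q=q\,Q^-+(1-q)\,Q^+,\qquad 0<q<1,
\]
where $Q^\pm$ is a probability measure carried by at most $n$ points of $I^\pm$. Let $\mu^\pm$ be its mean, and let $x^{s,\pm}\in\mA_{n-1}(I^\pm)$ be the sequence given for it by the induction hypothesis. Then
\[
x^s=(x^{s,-},\,\mu,\,x^{s,+})\in\mA_n(I).
\]
Taking $F(\theta)=\theta$ in the induction hypothesis gives $r(x^{s,\pm})\to\mu^\pm$. Since $\mu^-<\mu^+$ and $\mu=q\mu^-+(1-q)\mu^+$, it follows that
\[
\pi(x^s)\longrightarrow\frac{\mu^+-\mu}{\mu^+-\mu^-}=q.
\]
By \eqref{eq:rec}, $\int F\,dG_{x^s}\to q\int F\,dQ^-+(1-q)\int F\,dQ^+=\int F\,dQ$ for every continuous $F$. \done

\section{Proofs for Section 3}

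\subsection{Proof of Theorem~\ref{t:approx}}\label{p:approx}

For (i), a cell containing at least two atoms is cut into two cells with fewer atoms each. From level $d-1$ on, every cell thus contains a single atom, which is its barycenter.

For (ii), note that $G$-almost every $\theta$ belongs to a cell $C_n(\theta)$ of each level $n$. Put $b_n(\theta)=b(C_n(\theta))$. As $G^{(n)}$ is the law of $b_n$ under $G$, it suffices to show that $b_n(\theta)\to\theta$ almost everywhere. Consider the interval $C=\bigcap_nC_n(\theta)$. If $C=\{\theta\}$, then both ends of $C_n(\theta)$ tend to $\theta$, and so does $b_n(\theta)$.

Distinct intervals $C$ are disjoint, so only countably many are non-degenerate, and among these we may ignore those of zero mass. If $G(C)>0$, dominated convergence gives $b_n(\theta)\to b(C)$. No $b_n(\theta)$ is interior to $C$, because $C\subseteq C_{n+1}(\theta)$ lies on one side of it. Hence $b(C)$ is an endpoint of $C$, which forces all the mass of $C$ to sit at $b(C)$. Thus $b(C)=\theta$ for almost every $\theta\in C$, as required.

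For (iii), Jensen's inequality on each cell gives $\int|b_n|^p\,dG\le\int|\theta|^p\,dG$. Together with Fatou's lemma, this shows that the $p$-th moments converge, and (P3) applies. \done

\subsection{Proof of Lemma~\ref{l:range}}\label{p:range}

Continuous maps are Borel measurable, and an open set meets $\Psi(\mZ)$ exactly when its preimage is a non-empty open set. So it suffices to show that, given $(n,m)$, the parameter $z$ has full support in $\mZ_{n,m}$. Its components are independent, and the $\phi_j$ and $v$ have full support, which leaves only $x$.

Every non-empty open subset of $\mA_n(\Theta)$ contains a box $\prod_iJ_i$, where $J_1,J_2,\ldots$ are disjoint non-empty open intervals in increasing order. If all the entries drawn before $x_i$ fell in their own intervals, then the interval on which $H_i$ is conditioned contains $J_i$. The conditional probability that $x_i\in J_i$ is then at least $H_i(J_i)$. The box therefore has probability at least $\prod_iH_i(J_i)>0$. \done

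\subsection{Proof of Theorem~\ref{t:weak}}\label{p:weak}

By \eqref{eq:weights} and \eqref{eq:ls}, the integral of any continuous function against the random measure is continuous in $z$. The measure itself is thus continuous in $z$ for the weak topology and, in case (i), for $W_p$ by (P3). By Lemma~\ref{l:range} and (P2), we only have to approximate finitely supported targets. For (i), this is done by Lemma~\ref{l:atoms} with $I=\Theta$, together with (P3).

For (ii) and (iii), let the target be $\sum_{i=1}^dq_i\delta_{(t_i,\sigma_i)}$. After a small perturbation, the $t_i$ are distinct. Linear interpolation provides continuous functions $u_1,\ldots,u_d\ge0$ on $\Theta$ with $\sum_iu_i=1$ and $u_i(t_i)=1$. Fix a pair $(n,m)$ of positive probability with $n,m\ge d$. Given $x\in\mA_n(\Theta)$, choose the other parameters as follows.
\begin{itemize}
\item For DSBASp, take $\phi_l=\sum_iu_i(x_{2l-1})\sigma_i$.
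\item For DSBASg, take $\phi_j=\sigma_j$ and $v_{lj}=u_j(x_{2l-1})$ if $j\le d$, and $\phi_j=1$ and $v_{lj}=0$ if $j>d$.
\end{itemize}
For bounded continuous $g$ we then have $\int g\,dG=\int F\,dG_x$, where, respectively,
\[
F(\theta)=g\Big(\theta,\sum_iu_i(\theta)\sigma_i\Big)
\qquad\text{or}\qquad
F(\theta)=\sum_iu_i(\theta)\,g(\theta,\sigma_i).
\]
In both cases $F$ is continuous and $F(t_i)=g(t_i,\sigma_i)$. Along the sequence given by Lemma~\ref{l:atoms} for $Q=\sum_iq_i\delta_{t_i}$, we obtain $\int g\,dG\to\sum_iq_i\,g(t_i,\sigma_i)$, which is weak convergence to the target. The proof is unchanged if $0$ is included in $\R_+$. \done

\subsection{Proof of Theorem~\ref{t:main}}\label{p:main}

We first record the property of the kernels that we need.

\begin{lemma}\label{l:kernel}
The mixtures $\int k_{\theta,\phi}\,dQ(\theta)$, with $\phi>0$ and $Q$ a finitely supported probability measure on $\Theta^\circ$, are $L^1$-dense in $\mD(\mY)$.
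\end{lemma}

\noindent{\sc Proof:} It suffices to approximate a continuous density $f$ with compact support in $\Theta^\circ$, since such densities are $L^1$-dense. For $y\in\Theta^\circ$ and integers $N\ge1$, define
\begin{align*}
\text{Gaussian:}\quad f_N(y)&=\int f(\theta)\,k(y\mid\theta,1/N)\,d\theta=\E f\big(y+Z/\sqrt N\big),\\
\text{Gamma:}\quad f_N(y)&=\int f(\theta)\,k(y\mid\theta,N)\,d\theta=\E\big[f(y/T_N)/T_N\big],\\
\text{Beta:}\quad f_N(y)&=\frac1{N+1}\sum_{j=0}^Nf\Big(\frac jN\Big)\,k\Big(y\,\Big|\,\frac{j+1}{N+2},N+2\Big)=\E f(S_N/N).
\end{align*}
Here $Z$ is standard normal, $T_N$ is Gamma with mean $1$ and shape $N$, and $S_N$ is binomial with parameters $N$ and $y$. The second identity is the substitution $t=y/\theta$ in $k(y\mid\theta,N)=\theta^{-1}k(y/\theta\mid1,N)$. The third holds because the kernel in it equals $(N+1)\binom Njy^j(1-y)^{N-j}$.

As $N\to\infty$, we have $Z/\sqrt N\to0$, $T_N\to1$ and $S_N/N\to y$ in probability. The functions $f$ and $t\mapsto f(y/t)/t$, $t>0$, are bounded and continuous, so $f_N(y)\to f(y)$ in all three cases. Moreover, $\int f_N$ equals $1$ in the first two cases, and equals $(N+1)^{-1}\sum_jf(j/N)\to1$ in the third. By (P1), $f_N/\int f_N\to f$ in $L^1$. This settles the Beta case, where the mixture is already finite.

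In the other two cases, fix $N$ and the corresponding $\phi$. The finite Riemann sums
\[
\frac1M\sum_{j:\,f(j/M)>0}f(j/M)\,k(y\mid j/M,\phi)
\]
tend to $f_N(y)$ as $M\to\infty$, and their integrals $M^{-1}\sum_jf(j/M)$ tend to $1$. By (P1) again, the normalized sums tend to $f_N$ in $L^1$. \done

\medskip
We turn to the theorem. Each kernel is continuous in $(\theta,\phi)\in\Theta^\circ\times\R_+$ for fixed $y\in\Theta^\circ$, so (P1) shows that $(\theta,\phi)\mapsto k_{\theta,\phi}$ is continuous into $L^1$. Hence the finite sum
\[
\Psi(z)=f(\cdot\mid G)=\sum_{l,j}w_l(x)\,v_{lj}\,k_{x_{2l-1},\phi_j}
\]
is a continuous map from $\mZ$ into $L^1$.

Let $\phi$ and $Q$ be as in Lemma~\ref{l:kernel}. Choose a pair $(n,m)$ of positive probability such that $Q$ has at most $n+1$ atoms. If $\phi_1=\cdots=\phi_m=\phi$, then, since the rows of $v$ sum to one,
\[
\Psi(z)=\int k_{\theta,\phi}\,dG_x(\theta).
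\]
Lemma~\ref{l:atoms}, with $I=\Theta^\circ$ and $F(\theta)=k_{\theta,\phi}\in L^1$, now shows that $\int k_{\theta,\phi}\,dQ(\theta)$ is in the $L^1$-closure of $\Psi(\mZ)$. By Lemma~\ref{l:kernel}, that closure is all of $\mD(\mY)$.

Since $d_H(f,g)^2\le\frac12\|f-g\|_1$, the map $\Psi$ is also continuous with dense range for the Hellinger distance. Lemma~\ref{l:range} gives both assertions of the theorem. \done

\end{document}
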